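# Covering Edges by $k$-Vertex Sets: A Tight $n^{1/4}$ Threshold under the Planted Dense Subgraph Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of covering the edges of an $n$-vertex graph by a minimum number of sets of at most $k$ vertices. Doron-Arad, Kortsarz, Naor, Schieber and Shachnai asked how hard this problem is, and what its hardness would imply for *covering partially ordered items* (CPO). Greedily applying the best known algorithm for densest $k$-subgraph gives an $O(n^{1/4+\varepsilon})$-approximation.

Our main result is that the exponent $1/4$ is optimal, assuming the planted dense subgraph conjecture. It follows from a general reduction. If one planted dense subgraph is hard to detect in a sparse random graph, then that random graph is computationally indistinguishable from a graph that is *entirely covered* by few $k$-vertex sets. The hypergraph version of the conjecture gives hardness $n^{(r-1)/4-\varepsilon}$ for $r$-uniform hypergraphs. Assuming only ETH, we rule out the ratio $n^{1/(\log\log n)^c}$ on graphs, for some constant $c$. Under the same assumptions, these bounds yield hardness for CPO on digraphs of depth one and bounded in-degree.

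## 1 Introduction

Many packing tasks involve items that share resources. Jobs on a flexible machine share tools [21], and virtual machines on a server share memory pages [20]. A bin can hold a group of items if their combined resources fit in it. This is the *hypergraph covering* (HC) problem. An instance consists of a hypergraph on $n$ vertices and an integer $k$. A *cover* is a family of sets of at most $k$ vertices such that every hyperedge lies inside one of them. The goal is a cover with as few sets as possible. We call the special case of graphs *graph covering* (GC).

Doron-Arad et al. [8] arrived at HC through the *covering partially ordered items* (CPO) problem. There, the input is a digraph with vertex sizes and a capacity $k$. The vertices must be covered by a minimum number of sets of total size at most $k$, each closed under taking in-neighbors. They showed that the unit-size problem of choosing a single most profitable such set is equivalent to densest $k$-subhypergraph, and they expected CPO to be hard as well. They left open the hardness of HC, already for graphs, and its consequences for CPO.

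Goldschmidt et al. [11] studied GC under the name $k$-clique covering and gave approximation ratios that depend on $k$. For general $k$, the natural algorithm repeatedly covers an approximately *densest $k$-subgraph* (D$k$S) of the remaining edges. Bhaskara et al. [2] gave a polynomial-time $O(n^{1/4+\varepsilon})$-approximation for D$k$S for every fixed $\varepsilon>0$. The greedy analysis of set cover loses a factor $O(\log n)$, so GC also has an $O(n^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$.

Lower bounds do not transfer so easily. A yes-instance of D$k$S has one dense subgraph, which may contain a tiny fraction of the edges. A yes-instance of GC needs dense subgraphs through almost all of its edges. Chuzhoy et al. [5] related D$k$S to several partitioning problems, but these do not require all edges to be covered. We know of no earlier superlogarithmic hardness for GC.

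### 1.1 Our results

Let $G^r(n,p)$ be the random $r$-uniform hypergraph on $[n]$ in which each $r$-set appears independently with probability $p$. In the planted model $G^r(n,p;k,q)$, a uniformly random $k$-set $S$ is chosen first, and the $r$-subsets of $S$ appear with probability $q$ instead.

The parameters are functions of $n$. We call $(k,p,q)$ *admissible* if they are rational, computable in time $\mathrm{poly}(n)$, and for some integer $a\ge1$ and all large $n$ satisfy
$$r\le k\le n,\qquad n^{-a}\le p\le n^{-1/a},\qquad 2p\le q\le 1 .$$
A *test* is a randomized polynomial-time algorithm that accepts or rejects a hypergraph. Its *advantage* on two distributions is the absolute difference of its acceptance probabilities. The triple is *hard* if every test has advantage at most $1/2$ on $G^r(n,p)$ and $G^r(n,p;k,q)$ for all large $n$.

**Conjecture 1.1 (planted dense subgraph, $\mathrm{PDS}_r$).** For every rational $\delta\in(0,1/4)$, the triple $k=\lfloor\sqrt n\rfloor$, $p=k^{1-r}$, $q=1/\lceil n^{(r-1)/4+\delta}\rceil$ is hard.

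This is the random planted form of the dense versus random conjecture [2,3,4], at one point of its parameter range. It is formally stronger than the form in which an adversary chooses the dense instance. For $r=2$, it is the usual evidence that $n^{1/4}$ is the right ratio for D$k$S. It is supported by low-degree lower bounds for every $r$, proved for a planted set of binomial size [6], and by sum-of-squares lower bounds for $r=2$ [15].

**Theorem 1.2.** *Fix $r\ge2$ and $\varepsilon>0$. Assuming $\mathrm{PDS}_r$, there is no randomized polynomial-time $n^{(r-1)/4-\varepsilon}$-approximation for HC on $r$-uniform hypergraphs, even when $k=\lfloor\sqrt n\rfloor$. In particular, assuming $\mathrm{PDS}_2$, the optimal exponent of the approximation ratio for GC is $1/4$.*

We derive Theorem 1.2 from a reduction that works for every admissible triple.

**Theorem 1.3.** *Fix $r\ge2$, $\varepsilon>0$ and $C\ge1$, and let $(k,p,q)$ be admissible and hard. There is a randomized $\mathrm{poly}(n)$-time algorithm that outputs an $r$-uniform hypergraph $H$ on $[n]$, together with a cover of $H$ by at most*
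$$n^{\varepsilon}\Bigl(1+\frac{n^rp}{k^rq}\Bigr)$$
*sets of size $k$, such that every test has advantage $O(n^{-C})$ on $H$ (given without its cover) and $G^r(n,p)$.*

Up to a constant factor, the fraction above is the number of edges of the random hypergraph divided by the number of edges of one planted subhypergraph. So the hidden cover is, up to a factor $n^\varepsilon$, as small as a perfect tiling by planted copies. For example, $G(n,n^{-1/2})$ needs $\Omega(n/\log n)$ sets of size $\sqrt n$. Under $\mathrm{PDS}_2$, it cannot be told apart from a graph that needs only $n^{3/4+\varepsilon}$.

Our next result uses a worst-case assumption. By the greedy reduction, it implies a bound of the same form for D$k$S, which is Manurangsi's theorem [17].

**Theorem 1.4.** *There is a constant $c$ such that, assuming the Exponential Time Hypothesis (ETH), GC has no polynomial-time $n^{1/(\log\log n)^c}$-approximation.*

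**Corollary 1.5.** *Consider CPO on $N$-vertex digraphs with sizes in $\{0,1\}$, in which every arc goes from a source to a sink.*

1. *Assuming ETH, there is a constant $c$ for which there is no polynomial-time $N^{1/(\log\log N)^c}$-approximation, even for in-degrees at most $2$.*
2. *Assuming $\mathrm{PDS}_r$, for every $\varepsilon>0$ there is no polynomial-time $N^{(r-1)/(2r+2)-\varepsilon}$-approximation, even for in-degrees at most $r$.*

**Techniques:** Planting many dense subgraphs in a random graph does not prove Theorem 1.3, for two reasons. The original edges remain uncovered. Also, a single planting can be detected with inverse polynomial advantage by counting edges or short cycles, and these advantages add up.

We instead run a Markov chain that both plants dense subgraphs and *deletes* edges. The deletion rates are explicit polynomials in the current graph, chosen to cancel the effect of planting on all low-degree statistics. Hardness of detection is then used twice. First, it implies that efficient tests see only the low-degree part of a planting, up to an arbitrarily small inverse polynomial error. Second, it implies that the deletion rates are bounded away from zero, up to a similar error. Hence $G^r(n,p)$ looks stationary to every test, even though the chain soon erases all original edges and leaves only planted ones.

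The closest earlier work is that of Nagda and Raghavendra [19], which follows the hardness amplification results of Hirahara and Shimizu [12]. Under the planted clique hypothesis, they show that low-degree polynomials are essentially optimal distinguishers, and that one clique can be planted with arbitrarily small inverse polynomial advantage. We borrow their idea of using noise to suppress the high-degree part of a test. In sparse graphs, low-degree polynomials have heavy tails, so we implement this idea through interpolation and a reverse hypercontractive inequality in the style of [18].

Dughmi [9] plants many cliques on top of a random graph to obtain a hard search problem, but the background edges stay. Quiet planting of colorings appears in [1,16], with evidence against restricted classes of algorithms. To our knowledge, the deletion chain and Theorem 1.3 are new.

Theorem 1.4 combines the biclique counting argument of [17] with additive secret sharing, as used in [14]. The idea of using zero knowledge to pass from one good set to a cover is due to Feige and Kilian [10].

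**Organization:** Section 2 proves Theorems 1.3 and 1.2, and Section 3 lists open problems. Appendix A proves Theorem 1.4, and Appendix B proves Corollary 1.5. Appendix C contains the proofs of two analytic lemmas.

## 2 Hiding a Cover in a Random Hypergraph

Fix $r$ and a hard admissible triple $(k,p,q)$, with its constant $a$. We may assume that $\varepsilon\in(0,1]$ is rational and that $C$ is an integer. All statements are for large $n$; for the remaining $n$, the algorithm outputs the empty hypergraph. The threshold on $n$ and the constants in $O(\cdot)$ may depend on the test under discussion. Algorithms may toss coins of rational bias, since fair coins simulate these with exponentially small error.

Let $\mathcal E$ be the set of $r$-subsets of $[n]$, and let $m=|\mathcal E|$. A hypergraph is a vector $x\in\{0,1\}^{\mathcal E}$. We identify a test with its acceptance probability $f:\{0,1\}^{\mathcal E}\to[0,1]$. We write $\mu[f]$ for the expectation of $f$ under a distribution $\mu$, and $y^-=\max(-y,0)$.

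Let $Q=G^r(n,p)$. For $\tau\in[0,1]$ and a $k$-set $S$, let $P_{\tau,S}$ be the product distribution in which $e$ has probability $p+\tau(q-p)$ if $e\subseteq S$, and $p$ otherwise. Let $P_\tau$ be its average over $S$. Thus $P_0=Q$ and $P_1=G^r(n,p;k,q)$.

A *$\tau$-noisy copy* of $x$ keeps each coordinate independently with probability $\tau$, and otherwise redraws it from $\mathrm{Ber}(p)$. Let $T_\tau f(x)$ be the expectation of $f$ on such a copy. Then
$$Q[T_\tau f]=Q[f],\qquad P_{\sigma,S}[T_\tau f]=P_{\sigma\tau,S}[f].\tag{1}$$

Set
$$\gamma=\frac1{\lceil n^{\varepsilon/3}\rceil},\qquad \beta=\frac{\gamma^2(q-p)}{p},\qquad\lambda=\frac{\beta}{1-p}.$$
For $A\subseteq\mathcal E$, let $\rho_A$ be the probability that a random $k$-set contains all members of $A$, and let $\psi_A(x)=\prod_{e\in A}\lambda(x_e-p)$. Write $\rho=\binom kr/\binom nr$ for the value of $\rho_A$ when $|A|=1$. For $s\in[0,1]$, the density of $P_{s\gamma^2}$ with respect to $Q$ is
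$$\mathbb E_S\prod_{e\subseteq S}\bigl(1+s\lambda(x_e-p)\bigr)=\sum_{A\subseteq\mathcal E}s^{|A|}\rho_A\psi_A(x).\tag{2}$$

Let $D\ge1$ be a constant, to be fixed later, and let $L_s$ be the part of the sum (2) with $|A|\le D$. For $e\in\mathcal E$, define
$$F_e(s,x)=\sum_{A\ni e,\ |A|\le D}s^{|A|-1}\rho_A\psi_{A\setminus\{e\}}(x),\qquad R_e(x)=\int_0^1F_e(s,x)\,ds .$$
Neither function depends on $x_e$, and $F_e(0,x)=\rho$. Integration gives the term of $A$ the coefficient $1/|A|$, and $A$ occurs for $|A|$ choices of $e$. Hence
$$L_1(x)-1=\sum_{e\in\mathcal E}\lambda(x_e-p)R_e(x).\tag{3}$$

We would like to delete $e$ at rate $\beta R_e(x)$, but this number can be small or negative. The next lemma, proved in Appendix C, determines where we truncate it.

**Lemma 2.1.** *For every $D$, there are an integer $J\ge1$ and a rational $w>0$ such that every real polynomial $\varphi$ of degree less than $D$ satisfies*
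$$\int_0^1\varphi(s)\,ds\ \ge\ w\,\varphi(0)-\frac2J\sum_{i=1}^J\varphi(i/J)^- .$$

Define
$$\widetilde R_e(x)=\max\{R_e(x),\,w\rho\},\qquad t_0=\lceil n^{\varepsilon/6}\rceil\cdot\lceil1/(\beta\rho)\rceil .$$
Since $D$ is constant and $\lambda\le2n^a$, the values $\widetilde R_e(x)$ are polynomially bounded and computable in polynomial time. Let $M$ be a fixed power of $n$ such that $M\ge1+\beta\sum_e\widetilde R_e(x)$ for all $x$.

> **Algorithm 1: Plant and delete**
>
> 1. Draw $x$ from $Q$, and set $\mathcal C\leftarrow\emptyset$.
> 2. Repeat the following *step* $Mt_0$ times. Make exactly one of these moves.
>    - *Plant*, with probability $1/M$. Choose a uniformly random $k$-set $S$ and add it to $\mathcal C$. Independently for each $e\subseteq S$, set $x_e\leftarrow1$ with probability $\gamma^2(q-p)/(1-p)$.
>    - *Delete $e$*, with probability $\beta\widetilde R_e(x)/M$ for each $e\in\mathcal E$. Set $x_e\leftarrow0$.
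>    - With the remaining probability, do nothing.
> 3. If $|\mathcal C|\le2t_0$ and $\mathcal C$ covers $x$, return $x$ and $\mathcal C$. Otherwise, *fail* and return the empty hypergraph with the empty cover.

A plant move applied to a sample of $Q$ produces a sample of $P_{\gamma^2}$. We first bound the size of the cover.

**Lemma 2.2.** *Algorithm 1 runs in polynomial time and fails with probability $\exp(-n^{\Omega(1)})$. Moreover, $2t_0\le n^\varepsilon\bigl(1+n^rp/(k^rq)\bigr)\le n^{r+1}$.*

*Proof.* We have $\beta\ge\gamma^2q/(2p)$ and $\rho\ge(k/(rn))^r$. Hence
$$t_0=O\Bigl(n^{5\varepsilon/6}\bigl(1+n^rp/(k^rq)\bigr)\Bigr),$$
which gives the bounds on $t_0$ and on the running time.

The number of plant moves is binomial with mean $t_0\ge n^{\varepsilon/6}$. It exceeds $2t_0$ with probability at most $\exp(-t_0/3)$.

In every state, the move "delete $e$" has probability at least $\beta w\rho/M$. So it is never made with probability at most $\exp(-\beta w\rho t_0)\le\exp(-wn^{\varepsilon/6})$. If this move is made at least once for every $e\in\mathcal E$, then each hyperedge of the final $x$ was inserted by a plant move, and so lies in a set of $\mathcal C$. A union bound completes the proof. ∎

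It remains to show that the output looks like a sample of $Q$. We start with a reverse hypercontractive inequality, proved in Appendix C. It does not use hardness.

**Lemma 2.3.** *There is an integer $b\ge2$, depending only on $a$ and $\varepsilon$, such that for all large $n$, every $k$-set $S$, and every $f:\{0,1\}^{\mathcal E}\to[0,1]$ that is not identically zero,*
$$P_{1,S}[\ln T_\gamma f]\ \ge\ b\ln P_{\gamma,S}[f].$$

Let $K=4b+2$. The next lemma shows that an efficiently recognizable event that is rare under $Q$ is also rare under $P_\gamma$. It is the only place where we invoke hardness directly.

**Lemma 2.4.** *Let $c\ge1$ be an integer and $f$ a test. If $Q[f]\le n^{-Kc}$ for all large $n$, then $P_\gamma[f]\le n^{-c}$ for all large $n$.*

*Proof.* We may let $f$ begin by relabeling the vertices at random. This changes neither $Q[f]$ nor $P_\gamma[f]$, and it ensures that $P_{\gamma,S}[f]=P_\gamma[f]$ for all $S$.

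Let $f'$ be the test that runs $f$ on $n^{4bc+1}$ independent $\gamma$-noisy copies of its input, and accepts if any run accepts. By (1) and a union bound, $Q[f']\le n^{4bc+1-Kc}\le1/n$.

Suppose that $P_\gamma[f]>n^{-c}$ for some large $n$. By Lemma 2.3, the nonnegative function $\ln(1/T_\gamma f)$ has mean at most $bc\ln n$ under $P_1$. By Markov's inequality, $T_\gamma f(x)\ge n^{-4bc}$ with probability at least $3/4$ over $x\sim P_1$. For such $x$, the test $f'$ accepts with probability at least $1-\exp(-n)$. Its advantage is therefore greater than $1/2$. By hardness, this happens for only finitely many $n$. ∎

We now show that tests cannot distinguish the density (2) from its truncation. It is essential that $D$ does not depend on the test.

**Lemma 2.5.** *For every integer $c\ge1$, there is a constant $D$ such that, for every test $f$ and every fixed rational $s\in[0,1]$,*
$$\bigl|P_{s\gamma^2}[f]-Q[L_sf]\bigr|=O(n^{-c}).$$

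*Proof.* Let $g(s)=P_{s\gamma^2}[f]$. By (2), $g$ is a polynomial $\sum_jg_js^j$, and $Q[L_sf]=\sum_{j\le D}g_js^j$. Since $Q[\,|\lambda(x_e-p)|\,]=2\lambda p(1-p)\le2$, we have $|g_j|\le(2m)^j$.

Let $\pi_d$ be the polynomial of degree at most $d$ that agrees with $g$ at $0,1/d,\dots,1$. Let $d(c)=\lceil2(K+2)c/\varepsilon\rceil$.

**Claim 2.6.** *Let $c\ge1$ be an integer, and let $s=s(n)\in[0,1]$ be rational and computable in time $\mathrm{poly}(n)$. Then $|g(s)-\pi_{d(c)}(s)|=O(n^{-c})$.*

*Proof of Claim 2.6.* Write $d=d(c)$. Let $\ell_0,\dots,\ell_d$ be the Lagrange basis for the nodes $i/d$, and put
$$h=T_{s\gamma}f-\sum_{i=0}^d\ell_i(s)\,T_{i\gamma/d}f .$$
Then $|h|=O(1)$ everywhere. By (1), $P_\gamma[h]=g(s)-\pi_d(s)$.

Let $f=\sum_jf_j$ be the orthogonal decomposition of $f$ in $L^2(Q)$, where $f_j$ lies in the span of the $\psi_A$ with $|A|=j$. Since $T_\tau f_j=\tau^jf_j$,
$$h=\sum_j\gamma^j\Bigl(s^j-\sum_{i=0}^d\ell_i(s)(i/d)^j\Bigr)f_j .$$
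The expression in parentheses vanishes for $j\le d$, and it is $O(1)$ uniformly in $j$. Therefore $Q[h^2]=O(\gamma^{2d+2})$.

By running $f$ on polynomially many noisy copies of $x$, we can estimate $h(x)$ within $n^{-c}$, except with probability $2^{-n}$. Let $f''$ be the test that accepts when the estimate exceeds $2n^{-c}$ in absolute value. Since $\gamma^{2d}\le n^{-(K+2)c}$, for large $n$ we have
$$Q[f'']\le n^{2c}\,Q[h^2]+2^{-n}\le n^{-Kc}.$$
Lemma 2.4 gives $P_\gamma[f'']\le n^{-c}$. Thus $|h|>3n^{-c}$ has probability at most $2n^{-c}$ under $P_\gamma$. As $h$ is bounded, $|P_\gamma[h]|=O(n^{-c})$. ∎

Take $D=d(c)$. We show that the coefficients of $\pi_D$ are within $O(n^{-c})$ of $g_0,\dots,g_D$. Let $\sigma=n^{-c}(2m)^{-D-1}$. Choose a constant integer $c'\ge c$ with $n^{-c'}\le n^{-c}\sigma^D$, and let $D'=d(c')\ge D$.

At the nodes $i/D'$, the polynomial $\pi_{D'}-\pi_D$ equals $g-\pi_D$, which is $O(n^{-c})$ by Claim 2.6. Since $D'$ is constant, all coefficients of $\pi_{D'}-\pi_D$ are $O(n^{-c})$.

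Next, write $g-\pi_{D'}=\sum_ja_js^j$. The coefficients of $\pi_{D'}$ are $O(1)$, so $|a_j|=O((2m)^j)$. Apply Claim 2.6 with $c'$ at the points $s=i\sigma$, for $i=0,\dots,D$. Bounding the terms with $j>D$ by a geometric series, we get
$$\Bigl|\sum_{j\le D}(a_j\sigma^j)\,i^j\Bigr|=O\bigl(n^{-c'}+(2m\sigma)^{D+1}\bigr)=O(n^{-c}\sigma^D).$$
Inverting this fixed Vandermonde system gives $|a_j|\sigma^j=O(n^{-c}\sigma^D)$. Hence $|a_j|=O(n^{-c})$ for all $j\le D$.

Combining the two comparisons, $\sum_{j\le D}g_js^j=\pi_D(s)+O(n^{-c})$. By Claim 2.6, the right-hand side is $g(s)+O(n^{-c})$. ∎

From now on, let $c=2r+a+1+C$, and run Algorithm 1 with the degree $D$ given by Lemma 2.5. The next lemma shows that truncating the deletion rates changes them very little.

**Lemma 2.7.** $\ \beta\sum_{e\in\mathcal E}Q[\widetilde R_e-R_e]=O(mn^{-c}/p)$.

*Proof.* By symmetry, all terms of the sum are equal, so we fix $e=\{1,\dots,r\}$. Fix a rational $s\in(0,1]$, and let $B(x)$ be the indicator of $F_e(s,x)<0$. Both $B$ and $x_eB$ are tests, and $B$ does not depend on $x_e$.

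Under every $P_{s\gamma^2,S}$, the bit $x_e$ is independent of $B$ and has mean at least $p$. Thus $P_{s\gamma^2}[(x_e-p)B]\ge0$. Applying Lemma 2.5 to the two tests gives
$$Q[L_s\,(x_e-p)B]\ge-O(n^{-c}).$$
Now $L_s$ is the sum of $s\lambda(x_e-p)F_e(s,\cdot)$ and a function that does not depend on $x_e$. So the left-hand side equals
$$s\lambda p(1-p)\,Q[F_e(s,\cdot)B]=-s\beta p\,Q[F_e(s,\cdot)^-].$$
It follows that $\beta\,Q[F_e(s,\cdot)^-]=O(n^{-c}/p)$.

Finally, apply Lemma 2.1 to the polynomial $s\mapsto F_e(s,x)$, whose value at $0$ is $\rho$. For every $x$, it yields
$$0\le\widetilde R_e(x)-R_e(x)\le\frac2J\sum_{i=1}^JF_e(i/J,x)^- .$$
Taking expectations proves the lemma. ∎

Let $Wf(x)$ be the expectation of $f$ after one step of Algorithm 1 from the state $x$.

**Lemma 2.8.** *For every test $f$, we have $M\,\bigl|Q[Wf]-Q[f]\bigr|=O(mn^{-c}/p)$.*

*Proof.* Let $\partial_ef(x)=f(x)-f(x\setminus e)$, where $x\setminus e$ is $x$ with coordinate $e$ set to $0$. By the definition of a step,
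$$M\bigl(Q[Wf]-Q[f]\bigr)=P_{\gamma^2}[f]-Q[f]-\beta\sum_eQ[\widetilde R_e\,\partial_ef].$$
Since $R_e$ does not depend on $x_e$, averaging over $x_e$ gives
$$Q[(x_e-p)R_ef]=(1-p)\,Q[R_e\,\partial_ef].$$
By (3), therefore, $Q[L_1f]-Q[f]=\beta\sum_eQ[R_e\,\partial_ef]$. Substituting,
$$M\bigl(Q[Wf]-Q[f]\bigr)=\bigl(P_{\gamma^2}[f]-Q[L_1f]\bigr)-\beta\sum_eQ\bigl[(\widetilde R_e-R_e)\,\partial_ef\bigr].$$
Lemma 2.5 bounds the first term. Lemma 2.7 bounds the second, because $|\partial_ef|\le1$. ∎

**Proof of Theorem 1.3:** Lemma 2.2 gives the running time and the size of the cover. Let $f$ be a test. Define
$$\bar f=\frac1{Mt_0}\sum_{j=0}^{Mt_0-1}W^jf .$$
This is also a test: it chooses $j$ at random, makes $j$ steps from its input, and then runs $f$. By telescoping and Lemma 2.8 applied to $\bar f$,
$$\bigl|Q[W^{Mt_0}f]-Q[f]\bigr|=Mt_0\,\bigl|Q[W\bar f]-Q[\bar f]\bigr|=O(t_0mn^{-c}/p)=O(n^{-C}).$$
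The last bound uses $t_0\le n^{r+1}$, $m\le n^r$ and $1/p\le n^a$. Up to the failure probability in Lemma 2.2, $Q[W^{Mt_0}f]$ is the probability that $f$ accepts the hypergraph returned by Algorithm 1. ∎

**Proof of Theorem 1.2:** We may assume that $\varepsilon<1/4$ is rational. Take the triple of Conjecture 1.1 with $\delta=\varepsilon/4$; it is admissible. Apply Theorem 1.3 with $\varepsilon/4$ in place of $\varepsilon$, and $C=1$. The resulting hypergraph $H$ always has a cover of size $O(n^{(r+1)/4+\varepsilon/2})$.

Now consider $x\sim Q$. A fixed $k$-set contains at most $k^rp=k$ hyperedges in expectation. By the Chernoff bound, it contains more than $6k\log_2n$ with probability at most $n^{-6k}$. So with probability $1-o(1)$, no $k$-set contains more than $6k\log_2 n$ hyperedges, while $x$ has at least $mp/2$ hyperedges. In that case, every cover of $x$ has size $\Omega(n^{r/2}/\log n)$.

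Suppose that a polynomial-time algorithm achieves the ratio $n^{(r-1)/4-\varepsilon}$ with probability at least $2/3$. Consider the test that accepts when this algorithm returns a valid cover of size at most $n^{r/2-\varepsilon/4}$. On $H$, with probability at least $2/3$, the algorithm returns a cover of size $O(n^{r/2-\varepsilon/2})$, and the test accepts. On $Q$, the test accepts with probability $o(1)$. This contradicts Theorem 1.3.

The matching upper bound for $r=2$ is the greedy algorithm described in Section 1. ∎

## 3 Open problems

Our reduction uses the randomness of the planted instance. Does Theorem 1.2 follow from the weaker assumption that no efficient algorithm can *certify* the absence of dense $k$-subgraphs in a random graph? More strongly, is there a worst-case reduction from D$k$S to GC that loses only polylogarithmic factors?

The algorithm in Theorem 1.3 depends on $C$. It would be useful to have a single polynomial-time algorithm against which every test has advantage $n^{-\omega(1)}$.

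## A Hardness of Graph Covering under ETH

The notation in this appendix is independent of Section 2. We use two known results.

- Under ETH, 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [13].
- There are constants $\Delta,\varepsilon_0>0$ and a polynomial-time map from such a formula to a 3CNF formula $\Phi$ with at most $N\,\mathrm{polylog}\,N$ clauses, in which each variable occurs at most $\Delta$ times. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment violates an $\varepsilon_0$ fraction of the clauses of $\Phi$ ([7]; see [17] for this form).

By repeating literals and taking disjoint copies, we may assume that each clause has three literals and that $\Phi$ has at least $N$ clauses.

### A.1 The Construction

We first encode $\Phi$ as a system $\Psi$ over $\mathbb F_2$, such that small parts of a random solution can be simulated without knowing any solution. Let $s=\lceil\log_2N\rceil^2$.

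**Variable blocks:** Each variable $u$ of $\Phi$ gets a block of *shares* $u_1,\dots,u_s$, whose sum represents $u$.

**Clause blocks:** A clause on variables $u,v,w$ is satisfied exactly when a product of three affine forms, one in the shares of each variable, is zero. Absorb the constant of each form into its first term and expand. The condition becomes $\sum_{\tau\in[s]^3}z_\tau=0$, where $z_{(i,j,l)}$ is a function of $u_i,v_j,w_l$.

Introduce a variable $y_{\tau\tau'}$ for each unordered pair of distinct triples, and require
$$\sum_{\tau'\ne\tau}y_{\tau\tau'}=z_\tau\qquad\text{for every }\tau\in[s]^3.\tag{4}$$
These are parity equations on a complete graph, so they are solvable exactly when $\sum_\tau z_\tau=0$. Using additional variables for partial sums, split each equation into constraints on at most four variables.

The block of the clause consists of these $O(s^6)$ new variables. Each of them is a function of the $y$-variables incident to one triple, which we fix and call its *owner*.

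Let $\nu$ be the number of variables of $\Psi$, so $N\le\nu\le N\,\mathrm{polylog}\,N$. Suppose that $\Phi$ is unsatisfiable. Then every assignment to $\Psi$ violates a constraint for $\Omega(N)$ different clauses. Each clause shares variables with at most $3\Delta$ others. So there is an integer $h=\Omega(N)$ such that every assignment violates $4h$ constraints on pairwise disjoint sets of variables.

If $\Phi$ is satisfiable, fix a satisfying assignment. Draw a *random solution* $\xi$ of $\Psi$ by choosing uniform shares for this assignment, and then uniform solutions of (4). Call a set of variables of $\Psi$ *safe* if it has fewer than $s/(\Delta+1)$ members in every block.

**Lemma A.1.** *Given $\Phi$ and a safe set $I$, one can compute in time $2^{O(s^3|I|)}\mathrm{poly}(N)$ a distribution $\mu_I$ on assignments to $I$, whose probabilities are multiples of $2^{-\nu}$. If $\Phi$ is satisfiable, then $\mu_I$ is the law of $\xi|_I$.*

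*Proof.* Call a triple of a clause *touched* if it owns a member of $I$. Call a share *exposed* if it lies in $I$, or is an argument of $z_\tau$ for a touched $\tau$.

Define $\mu_I$ as follows. Draw the exposed shares independently and uniformly. Then draw the $y$-variables incident to touched triples uniformly, subject to the equations (4) of those triples. These values determine all variables in $I$. Every clause has an untouched triple, so each of these equations has a private variable, and they are linearly independent. The experiment thus uses $O(s^3|I|)$ uniform bits, and at most $\nu$. We compute $\mu_I$ by enumeration.

Now let $\Phi$ be satisfiable. Fewer than $s$ shares of each variable are exposed, so the exposed shares in $\xi$ are independent and uniform. Condition on all shares, and consider one clause. Fix values for the $y$-variables incident to touched triples that satisfy the equations of those triples. The remaining equations are parity equations on the nonempty complete graph of untouched triples. Their right-hand sides sum to $\sum_\tau z_\tau=0$. So every such choice has the same positive number of completions, and $\xi|_I$ has law $\mu_I$. ∎

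**The graph:** Let $\ell=\lfloor N/s^7\rfloor$ and $k=\binom\nu\ell$. The vertices are all assignments to sets of $\ell$ variables of $\Psi$. Their number is $n=2^\ell k$. Thus $\log n=o(N)$ and $\log\log n=\Theta(\log N)$.

View an assignment as a set of *literals*, that is, of (variable, value) pairs. A set of literals is *consistent* if it contains neither both values of a variable nor a violating assignment of a constraint.

Let $\alpha,\alpha'$ be vertices with distinct domains $I,I'$. If $I\cup I'$ is safe and $\alpha\cup\alpha'$ is consistent, give the pair $\{\alpha,\alpha'\}$ the weight $\mu_{I\cup I'}(\alpha\cup\alpha')$. All other pairs have weight zero.

For independent random $I,I'$, any $i$ given variables lie in $I\cup I'$ with probability at most $(2\ell/\nu)^i$. A given block therefore violates safety with probability at most $O(1/s)^{s/(\Delta+1)}$. By a union bound, $I\cup I'$ is safe with probability $1-o(1)$. So if $\Phi$ is satisfiable, the total weight is at least $k^2/4$. If the total weight is smaller, we answer "unsatisfiable".

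Otherwise, choose $j\in\{0,\dots,\nu\}$ such that the pairs with weight in $[2^{-j},2^{1-j})$ have total weight at least $k^2/(4(\nu+1))$. These pairs form the edge set $E$, and
$$|E|\ge\frac{2^jk^2}{8(\nu+1)}.\tag{5}$$
The construction takes time $2^{o(N)}$.

### A.2 Analysis

**Lemma A.2.** *If $\Phi$ is satisfiable, the graph has a cover of size at most $2^jN$.*

*Proof.* The restrictions of $\xi$ to all sets of $\ell$ variables form a set of $k$ vertices. By Lemma A.1, this set contains any given edge with probability at least $2^{-j}$. After $2^jN$ independent trials, the expected number of uncovered edges is at most $n^2\exp(-N)<1$. ∎

The proof of the next lemma follows [17].

**Lemma A.3.** *If $\Phi$ is unsatisfiable, every set of $k$ vertices spans at most $2^{-N/\mathrm{polylog}\,N}k^2$ edges.*

*Proof.* Let $g=h(\ell/4\nu)^4$, so $N/\mathrm{polylog}\,N\le g\le\nu$. For a set $A$ of literals, let $\kappa(A)$ be the number of its consistent $\ell$-subsets. Call two sets $A,B$ *compatible* if no variable has one value in $A$ and the opposite value in $B$. We claim that compatible sets satisfy
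$$\kappa(A)\kappa(B)\le2k^2\exp(-g).\tag{6}$$

We may assume that $|A|,|B|\ge\ell$. Each variable contributes at most $2$ to $|A|+|B|$. By the AM–GM inequality,
$$\binom{|A|}\ell\binom{|B|}\ell\le k^2\Bigl(\frac{|A|+|B|}{2\nu}\Bigr)^{2\ell}\le k^2.$$
If at least $h$ variables contribute less than $2$, the middle term is at most $k^2\exp(-h\ell/\nu)$, and (6) follows.

Otherwise, one of $A,B$ contains $h$ disjoint inconsistent sets of size at most four. This is immediate if one of them contains both values of $h$ variables. If neither does, then all but $3h$ variables have a single value, common to $A$ and $B$. Extend these values to a full assignment. It violates $4h$ disjoint constraints, and at least $h$ of them avoid the exceptional variables.

Say that $A$ contains these $h$ sets. Keep each literal of $A$ independently with probability $\ell/(4\nu)$. The resulting set is consistent with probability at most $\exp(-g)$, and has size at most $\ell$ with probability at least $1/2$. The fraction of consistent $i$-subsets of $A$ does not increase with $i$. Hence $\kappa(A)\le2\exp(-g)\binom{|A|}\ell$, which proves (6).

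Now let $U$ be a set of $k$ vertices with $\theta k^2$ ordered adjacent pairs, and let $t=\lceil12\nu/g\rceil$. Count the tuples $(\alpha_1,\dots,\alpha_t,\alpha'_1,\dots,\alpha'_t)\in U^{2t}$ in which every $\alpha_i$ is adjacent to every $\alpha'_{i'}$. Two applications of Jensen's inequality show that there are at least $\theta^{t^2}k^{2t}$ of them.

In each such tuple, all entries are consistent, and the sets $A=\bigcup_i\alpha_i$ and $B=\bigcup_i\alpha'_i$ are compatible. There are at most $16^\nu$ choices of $(A,B)$. By (6),
$$\theta^{t^2}\le16^\nu\bigl(2\exp(-g)\bigr)^t\le\exp(-gt/4).$$
Thus $\theta\le\exp(-g/(4t))=\exp(-\Omega(g^2/\nu))$, as required. ∎

**Proof of Theorem 1.4:** If $\Phi$ is satisfiable, the optimum is at most $2^jN$, by Lemma A.2. Otherwise, (5) and Lemma A.3 show that it is larger than $2^jN$ by a factor $2^{N/\mathrm{polylog}\,N}$. Since $\log n=o(N)$ and $\log\log n=\Theta(\log N)$, this factor exceeds $n^{1/(\log\log n)^c}$ for a suitable constant $c$. An approximation with that ratio would decide 3SAT in time $2^{o(N)}$. ∎

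## B Hardness Results for CPO

**Proof of Corollary 1.5:** Given an HC instance, discard its isolated vertices. Create a node of size $1$ for each remaining vertex and a node of size $0$ for each hyperedge. Add an arc from $v$ to $e$ whenever $v\in e$, and keep the capacity $k$.

A set of at most $k$ vertices, together with the hyperedges inside it, is a feasible set for CPO. Conversely, the vertex nodes of a feasible set contain every hyperedge whose node belongs to the set. Covering all hyperedges also covers all remaining vertices. So solutions of the two instances translate into each other with the same cardinality.

For graphs, $N\le n^2$. Part 1 follows from Theorem 1.4, after increasing $c$ by one.

For part 2, note that the proof of Theorem 1.2 uses the approximation guarantee only on the hypergraph $H$ produced by Algorithm 1. Counting hyperedges is a test, so $H$ has at most $2\binom nrp$ hyperedges with probability $1-o(1)$. In that case $N=O(n^{(r+1)/2})$, and the ratio $N^{(r-1)/(2r+2)-\varepsilon}$ is at most $n^{(r-1)/4-\varepsilon}$ for large $n$. The same contradiction follows. ∎

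## C Missing proofs

**Proof of Lemma 2.1:** Let $I=\int_0^1|\varphi|$. Norms on a finite-dimensional space are equivalent. So there is an integer $B=B(D)\ge1$ such that $|\varphi|$ and $|\varphi'|$ are at most $BI$ on $[0,1]$.

Take $J=4B$. The Riemann sums of $\varphi$ and of $|\varphi|$ at the points $i/J$ are then within $I/4$ of the corresponding integrals. Using $\varphi=|\varphi|-2\varphi^-$, we get
$$\int_0^1\varphi\ \ge\ \frac1J\sum_{i=1}^J|\varphi(i/J)|-\frac2J\sum_{i=1}^J\varphi(i/J)^--\frac I4\ \ge\ \frac I2-\frac2J\sum_{i=1}^J\varphi(i/J)^- .$$
Since $I\ge\varphi(0)/B$, we may take $w=1/(2B)$. ∎

**Proof of Lemma 2.3:** A coordinate of a $\gamma$-noisy copy equals $1$ with probability $u_0=(1-\gamma)p$ if the original bit is $0$, and with probability $u_1=\gamma+u_0$ if it is $1$. We have $u_0\ge n^{-a}/2$ and $u_1\le2n^{-\min(\varepsilon/3,\,1/a)}$. So there is an integer $b\ge2$ such that, for large $n$,
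$$u_1\le1/16\qquad\text{and}\qquad4b\,u_1\le u_0^{1/b}.\tag{7}$$

Let $X$ have independent coordinates, with arbitrary biases, and let $Y$ be a $\gamma$-noisy copy of $X$. For a positive function $Z$ of $X$, write $\mathbb G\,Z=\exp\mathbb E\ln Z$ for its geometric mean. We prove that every positive $f$ satisfies
$$\mathbb G\,T_\gamma f(X)\ \ge\ \bigl(\mathbb Ef(Y)^{1/b}\bigr)^b.\tag{8}$$
The lemma follows by taking $X\sim P_{1,S}$, using $f^{1/b}\ge f$ for $f\le1$, and extending to nonnegative $f$ by continuity.

*One coordinate.* By homogeneity, let $f(0)=1$ and $f(1)=z>0$. Write $u=u_X$ and $\bar u=\mathbb Eu\le u_1$. We must show that $\Lambda\ge\Gamma$, where
$$\Lambda=\mathbb E\ln\bigl(1+u(z-1)\bigr),\qquad\Gamma=b\ln\bigl(1+\bar u(z^{1/b}-1)\bigr).$$
The inequalities $y/(1+y)\le\ln(1+y)\le y$ give, for either sign of $z-1$,
$$\Lambda\ge\frac{\bar u(z-1)}{1+u_1(z-1)},\qquad\Gamma\le b\bar u(z^{1/b}-1).$$
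We consider three cases.

1. Suppose that $z\le1+1/u_1$. The quantity $b(z^{1/b}-1)$ does not increase with $b$, so $\Gamma\le2\bar u(z-1)/(\sqrt z+1)$. After clearing denominators, it suffices to show that
$$(z-1)(\sqrt z-1)\bigl(1-2u_1(\sqrt z+1)\bigr)\ge0 .$$
This holds because $2u_1(\sqrt z+1)\le4u_1+2\sqrt{u_1}<1$.

2. Suppose that $1+1/u_1\le z\le2^b/u_0$. Then $\Lambda\ge\bar u/(2u_1)$. By (7), $\Gamma\le2b\bar u\,u_0^{-1/b}\le\bar u/(2u_1)$.

3. Suppose that $z\ge2^b/u_0$. Then $\Lambda\ge\ln(u_0z)$. Both $z^{-1/b}$ and $u_1$ are at most $u_0^{1/b}/2$. Hence $\Gamma\le\ln z+b\ln(z^{-1/b}+u_1)\le\ln(u_0z)$.

*Several coordinates.* We use induction. Split the coordinates into two nonempty groups, with noise operators $T^{(1)}$ and $T^{(2)}$. Then
$$\begin{aligned}
\mathbb G_{X_2}\mathbb G_{X_1}T^{(1)}T^{(2)}f(X_1,X_2)
&\ge\Bigl(\mathbb G_{X_2}\,\mathbb E_{Y_1}\bigl(T^{(2)}f(Y_1,X_2)\bigr)^{1/b}\Bigr)^b\\
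&\ge\Bigl(\mathbb E_{Y_1}\bigl(\mathbb G_{X_2}T^{(2)}f(Y_1,X_2)\bigr)^{1/b}\Bigr)^b\\
&\ge\bigl(\mathbb E_{Y_1}\mathbb E_{Y_2}f(Y_1,Y_2)^{1/b}\bigr)^b .
\end{aligned}$$
The first and third inequalities are the induction hypothesis. The second is the concavity of the geometric mean. This proves (8). ∎
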